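# A Self-Dual Simplex Algorithm with a Subquadratic Average Number of Steps for Sign-Invariant Programs of Moderate Bit Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Megiddo showed that the lexicographic self-dual simplex algorithm solves a nondegenerate $m\times n$ linear program in $O(d^2)$ steps on the average, $d=\min(m,n)$, when the directions of the inequalities are random. They also showed that it needs $\Omega(d^2)$ steps when the data are independent, identically distributed and symmetric. This paper presents a randomized self-dual algorithm, in which bounds and costs are shifted along random staircases. Under the same model it takes $O(d(1+\Lambda))$ steps on the average, where $\Lambda\le d$ measures the spread of the singular values of random submatrices. The bound is never worse than quadratic. It is $O(d^{3/2}\sqrt{(L+\log d)\log d})$ for every constraint matrix of $L$-bit integers, even if the signs are the only random part of the input, and it is $o(d^2)$ whenever $L=o(d)$. For independent data from a fixed continuous symmetric law with a finite fourth moment, the average is of order exactly $d^{3/2}$. With $m+n$ in place of $d$, the upper bounds hold without any nondegeneracy assumption. For matrices with unrestricted real entries the bound remains quadratic.

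Categories and Subject Descriptors: F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems; G.1.6 [**Numerical Analysis**]: Optimization—*linear programming*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Parametric pivoting, probabilistic analysis, sign-invariant model, simplex algorithms

## 1. Introduction

Simplex algorithms are usually fast, although the familiar variants take exponentially many steps on specially constructed problems. Probabilistic analysis tries to explain this, and its conclusions are most informative when it assumes little about the input. We consider the problem

$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, and write $d=\min(m,n)$.

We first recall what is known. Borgwardt [9] proved polynomial bounds for problems with rotationally symmetric rows and a known feasible point. Smale [20] and Megiddo [19] studied Dantzig's self-dual method [12], a case of Lemke's algorithm [18], under spherical symmetry. Smoothed analysis [21, 11, 7] allows arbitrary data but perturbs every entry of the matrix.

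The *sign-invariant* model asks only that the directions of the $m+n$ inequalities be random. Adler [1] and Haimovich [15] showed that a parametric path then has $O(d)$ steps on the average, but they did not show how to reach the beginning of the path. A complete algorithm, the lexicographic self-dual method, was analyzed by Adler and Megiddo [4], Todd [23], and Adler, Karp and Shamir [3]. For nondegenerate data its number of steps $T_{\rm lex}$ satisfies

$$E\,T_{\rm lex}\le c_2d^2 .$$

Adler and Megiddo also proved $E\,T_{\rm lex}\ge c_1d^2$ when the entries are independent, identically distributed and symmetric. As far as we know, the quadratic bound has remained the best one for a complete simplex algorithm in this model; see the account in [11].

Our bounds involve one parameter of the matrix. Let $k_\ell(X)$ be the number of singular values of $X$ in $[2^\ell,2^{\ell+1})$, and put

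$$\Lambda(X)=\sum_{\ell\in\mathbb Z}\sqrt{k_\ell(X)} .$$

This lies between $\sqrt{\operatorname{rank}X}$ and $\operatorname{rank}X$. Let $\bar\Lambda(A)$ be the mean of $\Lambda$ over the $2^{m+n}$ submatrices of $A$. We describe a randomized self-dual algorithm whose number of steps $T$ satisfies

$$E\,T\le15(m+n)\bigl(1+E\,\bar\Lambda(A)\bigr)$$

for every sign-invariant distribution, degenerate or not. Under the nondegeneracy assumption of [4], a simple modification gives

$$E\,T=O\bigl(d\,(1+E\,\bar\Lambda(A'))\bigr),$$

where $A'$ is a leading block of $A$ with both dimensions at most $16d$. This is always $O(d^2)$, so it recovers the order of the earlier upper bound. Under the same assumption it improves that bound in two ways.

First, let $A$ be *any* matrix of integers of absolute value at most $2^L$, let $b$ and $c$ be real vectors, and let only the signs be random. Then

$$E\,T=O\bigl(d^{3/2}\sqrt{(L+\log d)\log d}\,\bigr),$$

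and $E\,T=o(d^2)$ as long as $L=o(d)$.

Second, let the entries be independent with a fixed continuous symmetric law, so that the lexicographic method is quadratic. A finite logarithmic moment already gives $E\,T=o(d^2)$. With a finite fourth moment, and $d\ge8$,

$$c_1'd^{3/2}\le E\,T\le c_2'd^{3/2}.$$

We do not obtain a subquadratic bound for all real matrices. If the singular values of most submatrices occupy a number of dyadic intervals proportional to $d$, our bound is quadratic.

The algorithm replaces each complementarity condition by a random staircase and then stretches the staircases. They imitate the classical regularization $M+\theta^{-1}I$ of a complementarity problem with matrix $M$ (see [10]), while every step remains a pivot on the original tableau. The analysis reduces the number of steps to $m+n$ times the length of a curve of orthogonal matrices. That curve passes cheaply through many singular values at once when they have comparable sizes.

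Several ingredients are borrowed. Pivoting with piecewise-linear costs is treated by Fourer [14]. Random shifts of bounds are used in [16, 6] to bound the lengths of paths. The averaging over signs comes from [1, 15], and our counting formula is of Kac–Rice type [5]. The weights that arise on bases are those of volume sampling, and Lemma 6 is an analogue of the second-moment estimates in [13].

Section 2 states the model and Section 3 the algorithm. Section 4 gives an exact counting formula, which is estimated in Section 5. Section 6 derives the bounds in the smaller dimension, Section 7 proves the lower bound, and Section 8 summarizes.

## 2. The Probabilistic Model

Put $N=m+n$ and

$$M=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}-c\\ b\end{bmatrix}.$$

A vector $z=(x,y)$ consists of optimal solutions of (1) and its dual if and only if

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{2}$$

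A *certificate* is a vector $z=(x,y)\ge0$ with $Mz\ge0$ and $q^Tz<0$. It has $b^Ty<0$, in which case (1) is infeasible, or $c^Tx>0$, in which case the dual is infeasible. As in [4], to solve the problem is to find an optimal solution or to establish that there is none.

A *reflection* replaces $(M,q)$ by $(\Sigma M\Sigma,\Sigma q)$, where $\Sigma$ is diagonal with entries $\pm1$. It changes the signs of some rows of $[A\ \ b]$ and of some columns of $A$, together with the corresponding entries of $c$. A distribution is *sign-invariant* if it is unchanged by all reflections. It suffices to prove upper bounds for a uniformly random reflection of one fixed instance.

An instance is *regular* if every square submatrix of $\begin{bmatrix}A&b\\c^T&0\end{bmatrix}$, other than the zero in the corner, is nonsingular. The *weak model* of [4] consists of the sign-invariant distributions on regular instances. In the *strong model* the entries of $A,b,c$ are independent and have a common symmetric law without atoms. We keep this law fixed as the dimensions vary. Regularity is not used before Section 6.

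A set $S\subseteq\{1,\dots,N\}$ selects a principal submatrix $M_S$ and a submatrix $A_S$. The nonzero eigenvalues of $M_S$ are $\pm\mathrm i\sigma$, where $\sigma$ runs over the nonzero singular values of $A_S$. We write $E_S$ for the mean over all $S$, so that $\bar\Lambda(A)=E_S\Lambda(A_S)$. Reflections do not change this number.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The standard normal density is $\varphi$. Arithmetic is exact, and expectations include the random choices of the algorithm.

## 3. The Algorithm

For each index $i$, independently, draw a standard normal vector in $\mathbb R^3$. Let $\rho_i$ be its length and $u_i$ its first coordinate. Then $\rho_i$ has density $2\rho^2\varphi(\rho)$, and given $\rho_i$, the variable $u_i$ is uniform on $(-\rho_i,\rho_i)$. For $\theta>0$, the *staircase* $\Gamma_i(\theta)$ in the $(z_i,w_i)$-plane is the union of the *pieces*

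$$\begin{aligned}
V_0&:\ z_i=0,\quad w_i\ge u_i;\\
H_k&:\ w_i=u_i-2k\rho_i,\quad z_i\ge0,\quad |w_i+z_i/\theta|\le\rho_i &&(k\ge0);\\
V_k&:\ z_i=\theta\bigl((2k-1)\rho_i-u_i\bigr),\quad |w_i+z_i/\theta|\le\rho_i &&(k\ge1).
\end{aligned}$$

They occur in the order $V_0,H_0,V_1,H_1,\dots$, and consecutive pieces meet at a *corner*. Along the staircase $z_i$ is nondecreasing and $w_i$ is nonincreasing. The algorithm follows the solutions of

$$w=Mz+tq,\qquad (z_i,w_i)\in\Gamma_i(\theta)\quad(i=1,\dots,N). \tag{3}$$

A *state* assigns a piece to every index. Let $S$ be the set of indices whose piece is not $V_0$, and let $B\subseteq S$ be the set of those whose piece is some $H_k$. The state *prescribes* $w_i$ for $i\in B$ and $z_i$ for $i\notin B$; the other coordinates are *free*. The state is *basic* if $M_B$ is nonsingular, the empty set included. This means that $A_B$ is square and nonsingular, so that $B$ describes an ordinary basis of (1).

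A basic state determines a solution of $w=Mz+tq$, affine in $(\theta,t)$. The state is *feasible* if every $(z_i,w_i)$ lies on its piece, and *strictly feasible* if in addition none is at a corner. Feasibility is expressed by linear inequalities in $(\theta,t)$.

**LEMMA 1.** *Every solution of* (3) *with $t\ge0$ satisfies $|z|\le\theta(|\rho|+t|q|)$. If a basic state is strictly feasible at $(\theta,t)$, then its solution is the only solution of* (3) *there.*

PROOF. On $\Gamma_i(\theta)$ we have $z_iw_i\le\rho_iz_i-z_i^2/\theta$. Skew-symmetry gives $z^Tw=tq^Tz$, and the bound follows.

For two solutions, $\sum_i(z_i-z_i')(w_i-w_i')=0$. No term is positive, so all vanish. A point of a staircase that shares a coordinate with an interior point of a piece lies on that piece. Hence the second solution has the same prescribed coordinates as the first. □

We shall use other coordinates. Given a state, basic or not, and a solution of $w=Mz+tq$ with the prescribed values, put

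$$g_i=w_i+z_i/\theta,\quad v_i=z_i/\theta\quad(i\in S),\qquad\quad g_i=u_i,\quad v_i=w_i-u_i\quad(i\notin S).$$

Let $R=(I+\theta M_S)^{-1}$. Skew-symmetry gives $x^TRx=|Rx|^2=|R^Tx|^2$ for all $x$. Also,

$$v_S=R(g_S-tq_S),\qquad v_i=\theta M_{iS}v_S+tq_i-g_i\quad(i\notin S). \tag{4}$$

Thus, for fixed $S,\theta,t$, the map $g\mapsto v$ is affine and invertible, and $g$ determines $(z,w)$. All points lie on their pieces if and only if

$$v\ge0,\qquad |g_j|\le\rho_j\quad\text{for all }j. \tag{5}$$

Index $i$ is then at a corner if and only if $v_i=0$, or $i\in S$ and $g_i=\pm\rho_i$.

The algorithm uses two kinds of *families* of systems (3), each with a parameter $\tau>0$. In the first, $t=0$ and $\tau=\theta$. In the second, $\theta$ is a fixed positive integer and $\tau=t$.

**LEMMA 2.** *With probability one, the following hold in every family. No solution has two indices at corners. A basic state that is feasible at $\tau$ with an index at a corner is strictly feasible immediately on one side of $\tau$ and infeasible on the other.*

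PROOF. Fix $\rho$, a family and a state; there are countably many families and states. The equations of the pieces express $u$ as a smooth function of $(g,\tau)$.

For fixed $\tau$, corner conditions at two different indices are independent affine equations in $g$. This is clear for two conditions of the same kind. For $v_i=0$ and $g_j=\pm\rho_j$, it holds because the coefficient of $g_i$ in $v_i$ is $R_{ii}>0$ or $-1$. The two conditions therefore confine $(g,\tau)$ to a manifold of dimension $N-1$, and $u$ to a null set.

The same argument shows that, with probability one, no solution at a rational $\tau$ has any index at a corner. In the second assertion, the signed distance from the corner is affine in $\tau$. It cannot vanish identically, since then some solution at a nearby rational parameter would be at a corner. Hence it changes sign. □

We now define a *step*. Suppose a basic state is strictly feasible just below $\tau$, and index $i$ reaches a corner at $\tau$. Keep $\tau$ fixed. Move the prescribed coordinate of $i$ along the adjacent piece, holding the other prescribed coordinates fixed, until some index $j$ reaches a corner.

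- If $j=i$, assign to $i$ the piece beyond the one it has just traversed.
- If $j\ne i$, assign to $i$ the piece along which it has moved, and to $j$ the piece beyond its corner.

**LEMMA 3.** *With probability one, a step is well defined and produces a basic state that is strictly feasible just above $\tau$.*

PROOF. Let $K$ be the matrix that expresses changes of the free coordinates in terms of changes of the prescribed ones. Every change satisfies $dz^Tdw=0$, so $K$ is skew-symmetric. In particular $K_{ii}=0$, and index $i$ stays on the adjacent piece.

The move has positive length by Lemma 2 and finite length by Lemma 1. The index $j$ is unique by Lemma 2. If $j=i$, then $B$ is unchanged. Otherwise $K_{ji}\ne0$, so the principal block of $K$ on $\{i,j\}$ is nonsingular and the new state is basic.

By Lemma 2 the new state is strictly feasible on one side of $\tau$. If this were the lower side, Lemma 1 would make its solution equal to the old one there, and hence also at $\tau$. But the move had positive length. □

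The primal variables and slacks satisfy equations separate from those of the dual ones, so only one of the two groups moves in a step. A step is therefore a primal or dual simplex pivot with bounded variables, or a change of bound, on the tableau of $A$. We count both as steps. Each takes $O(mn)$ arithmetic operations.

The *staircase algorithm* has two stages.

*Stage 1.* Put $t=0$. Assign $V_0$ to $i$ if $u_i<0$, and $V_1$ if $u_i>0$. Here $B$ is empty and $z,w=O(\theta)$, so the state is strictly feasible for small $\theta$. Increase $\theta$, performing a step whenever a corner is reached, until the state is strictly feasible for all larger $\theta$.

*Stage 2.* Regard $\theta$ as a sufficiently large integer and increase $t$ from $0$. All quantities to be compared are affine in $\theta$, so comparisons are lexicographic and no value of $\theta$ is needed. Write the solution of the current state as $z=z^0+\theta z^1+tz^2$, and repeat the following.

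(a) If $q^Tz^1<0$, return $z^1$ and stop.

(b) Otherwise let $t_1(\theta)$ be the supremum of the values of $t$ at which the state is feasible. For large $\theta$ it is infinite or affine in $\theta$. If it is infinite or has positive slope, choose $r>0$ with $r\theta<t_1(\theta)$ for large $\theta$, return $z^2+z^1/r$, and stop.

(c) Otherwise $t_1$ does not depend on $\theta$. Perform a step at $t_1$.

**LEMMA 4.** *The vector returned in* (a) *is a certificate. The vector returned in* (b) *solves* (2).

PROOF. For all large $\theta$, the current state is feasible at a value $t_0$ that does not depend on $\theta$. On its pieces $z\ge0$, the coordinates $w_i$ with $i\in S$ are bounded independently of $\theta$, and the other $w_i$ are bounded below. Dividing by $\theta$ at $t=t_0$ and letting $\theta\to\infty$ gives $z^1\ge0$ and $Mz^1\ge0$. This proves the first claim.

In case (b) the state is feasible at $t=r\theta$ for large $\theta$. Divide by $r\theta$ and pass to the limit. The vector $z^*=z^2+z^1/r$ is nonnegative and vanishes outside $S$, while $Mz^*+q$ is nonnegative and vanishes on $S$. □

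Termination with probability one will follow from the bound on the expected number of steps.

## 4. Two Types of Contacts

A *contact* in a family consists of a parameter $\tau$, a basic state feasible at $\tau$, and an index $i$ at a corner. Each step gives two contacts, one for the old state and one for the new. A contact is of type (i) if $i\in S$ and $g_i=\pm\rho_i$, and of type (ii) if $v_i=0$.

Let $a_i\in\mathbb R^N$ be row $i$ of $(I+\theta M_{S\cup\{i\}})^{-1}$, padded with zeros and normalized to unit length. Let $\beta_i=t\,a_i^Tq$. By (4), the condition $v_i=0$ is equivalent to $a_i^Tg=\beta_i$. For $i\notin S$ this is because $v_i=0$ says that $(v_S,0)$ solves the linear system belonging to $S\cup\{i\}$.

Collect the prescribed values in a vector $p$, with $p_i=w_i$ on $B$, $p_i=z_i/\theta$ on $S\setminus B$, and $p_i=u_i$ outside $S$. For a given state, $p$ does not depend on $\tau$. Let

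$$U=2R-I=(I-\theta M_S)(I+\theta M_S)^{-1},$$

which is orthogonal. Let $D$ be diagonal, with $-1$ on $B$ and $+1$ on $S\setminus B$. Since $v_S-w_S=Ug_S-2tRq_S$, we have

$$2p_S=g_S+D(Ug_S-2tRq_S),\qquad p_i=g_i\quad(i\notin S). \tag{6}$$

The determinant of the map $g\mapsto p$ is

$$\omega(B)=\det\frac{I+DU}{2}=\frac{\det(\theta M_B)}{\det(I+\theta M_S)} . \tag{7}$$

These numbers are nonnegative, and they sum to one over $B\subseteq S$. Below, sums over $B$ include only the sets with $\omega(B)>0$.

A dot denotes differentiation with respect to $\tau$. In particular, $\dot g$ is the velocity of $g$ when $p$ is held fixed. It vanishes outside $S$, and by (6),

$$(I+DU)\dot g_S=-D\delta,\qquad \delta=\dot Ug_S-2\frac{d}{d\tau}(tRq_S). \tag{8}$$

For given $g$, the vector $\delta$ does not depend on $B$.

**LEMMA 5.** *Fix a family, and let $\chi$ be a measurable function of $\tau$ and $q^Tz/\theta$ with values in $[0,1]$. For a random reflection of a fixed instance, the expected sum of $\chi$ over all contacts is*

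$$\sum_{i=1}^N E_S\int_0^\infty(F_i+G_i)\,d\tau ,$$

*where, with $g$ standard normal in $\mathbb R^N$,*

$$F_i=\mathbf 1_{i\in S}\;E\Bigl[\chi\,|g_i|\sum_B\omega(B)|\dot g_i|\Bigr],$$

$$G_i=2\varphi(\beta_i)\,E\Bigl[\chi\sum_B\omega(B)\,\bigl|a_i^T\dot g+\dot a_i^Tg-\dot\beta_i\bigr|\ \Big|\ a_i^Tg=\beta_i\Bigr].$$

PROOF. Fix the reflection, $\rho$, $S$ and $B$, and consider together all states with these sets $S$ and $B$. As $u$ ranges over $\prod_j(-\rho_j,\rho_j)$, the vector $p$ of each state ranges over a translate of this box. Up to null sets, these translates tile

$$\Omega=\{p:\ p_j<\rho_j\ (j\in B),\quad p_j>0\ (j\in S\setminus B),\quad |p_j|<\rho_j\ (j\notin S)\}.$$

Summing over these states and averaging over $u$ is therefore the same as integrating over $\Omega$ with the constant density $\prod_j(2\rho_j)^{-1}$. Moreover, (5) implies that $p$ lies in the closure of $\Omega$.

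Each corner condition has the form $a(\tau)^Tg=\beta(\tau)$ with $|a|=1$. The corresponding contacts are the preimages of $p$ under the map $(g,\tau)\mapsto p$, restricted to the part of this hypersurface where (5) holds.

Parametrize the hypersurface locally by $\tau$ and by orthonormal coordinates in the hyperplane. Let $g_\tau$ be the velocity of a point with fixed coordinates, so that $a^Tg_\tau=\dot\beta-\dot a^Tg$. With $J=\partial p/\partial g$, the derivative of $p$ in the direction of $\tau$ is $J(g_\tau-\dot g)$. The absolute Jacobian of the restricted map is consequently $\omega(B)|a^T\dot g+\dot a^Tg-\dot\beta|$. By the area formula, the expected sum of $\chi$ over these contacts is

$$\prod_j\frac1{2\rho_j}\int_0^\infty\!\!\int_{a^Tg=\beta}\mathbf 1_{(5)}\;\chi\;\omega(B)\,|a^T\dot g+\dot a^Tg-\dot\beta|\;dg\,d\tau ,$$

where $dg$ is surface measure.

Next integrate over $\rho$. The density of $\rho_j$ divided by $2\rho_j$ is $\rho_j\varphi(\rho_j)$, and its integral over $\rho_j\ge|g_j|$ is $\varphi(g_j)$. For type (ii) we thus obtain the standard normal density on the hyperplane, which is $\varphi(\beta_i)$ times the conditional law. For type (i), the two faces $g_i=\pm\rho_i$ sweep out all values of $g_i$, and we obtain $|g_i|$ times the standard normal density on $\mathbb R^N$.

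Finally average over reflections, substituting $\Sigma g$ for $g$. This replaces $v$ by $\Sigma v$ and changes nothing else in the integrals. For type (i), almost every $g$ has all $v_j\ne0$, so exactly one $\Sigma$ gives $\Sigma v\ge0$. For type (ii), almost every $g$ in the hyperplane has $v_j\ne0$ for all $j\ne i$, so exactly two do. Summing over $B$, $S$ and $i$ gives the formula. □

The velocity $\dot g$ may be very large at an ill-conditioned basis. The next lemma shows that the weights compensate for this, for every matrix.

**LEMMA 6.** *For every $g$ and every vector $a$,*

$$\sum_B\omega(B)\,|a^T\dot g|\le|a|\,|\delta| .$$

PROOF. We may work in $\mathbb R^S$. Put $Q=DU$. Since $Q$ is orthogonal, $C=2(I+Q)^{-1}-I$ is skew-symmetric, and $(I+Q)^{-1}Q=(I-C)/2$. As $D=QU^T$, equation (8) gives

$$\dot g=-\tfrac12(I-C)U^T\delta . \tag{9}$$

Let $e,f$ be orthonormal vectors that do not depend on $B$. Put $W=[e\ \ f]$ and $O=I-2WW^T$, an orthogonal matrix. The formula for the determinant of a rank-two update gives

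$$\det(I+QO)=\det(I+Q)\,\det\bigl(I_2-W^T(I-C)W\bigr)=\det(I+Q)\,(e^TCf)^2 .$$

For every diagonal sign matrix $D$, the matrix $DUO$ is orthogonal, so $\det(I+DUO)\ge0$. The mean of this determinant over all $D$ is $1$, by expansion in principal minors. Hence

$$\sum_B\omega(B)(e^TCf)^2\le1 .$$

Now $a^TCU^T\delta$ depends only on the component of $U^T\delta$ orthogonal to $a$. The Cauchy–Schwarz inequality therefore gives $\sum_B\omega(B)|a^TCU^T\delta|\le|a||\delta|$. Since also $|a^TU^T\delta|\le|a||\delta|$, the lemma follows from (9). □

## 5. Upper Bounds for the Two Stages

For Stage 1 we need the lengths of two curves.

**LEMMA 7.** *With $\tau=\theta$,*

$$\int_0^\infty\|\dot U\|_F\,d\theta\le9\,\Lambda(A_S),\qquad \int_0^\infty|\dot a_i|\,d\theta\le6\,\Lambda(A_{S\cup\{i\}})+5 .$$

PROOF. Each nonzero singular value $\sigma$ of $A_S$ gives two singular values of $\dot U$ equal to $2\sigma/(1+\theta^2\sigma^2)$, and the others are zero. Thus

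$$\|\dot U\|_F\le\sum_\ell\sqrt{2k_\ell(A_S)}\;\frac{4\cdot2^\ell}{1+\theta^24^\ell}.$$

The integral is at most $2\sqrt2\,\pi\Lambda(A_S)\le9\Lambda(A_S)$.

For the second bound write $M'=M_{S\cup\{i\}}$ and $y=(I-\theta M')^{-1}e_i$, so that $a_i=y/|y|$. For every real $\lambda$,

$$\theta|\dot a_i|\le|\theta\dot y+\lambda y|/|y| . \tag{10}$$

Let $y_\sigma$ and $e_\sigma$ be the components of $y$ and $e_i$ in the eigenspace of $M'^TM'$ with eigenvalue $\sigma^2$. From $\theta\dot y=\theta M'(I-\theta M')^{-1}y$ we get

$$|y_\sigma|=\frac{|e_\sigma|}{\sqrt{1+\theta^2\sigma^2}},\qquad |\theta\dot y_\sigma|\le\min(1,\theta\sigma)|y_\sigma|,\qquad \theta\sigma\,|\theta\dot y_\sigma+y_\sigma|\le|y_\sigma| .$$

Let $\nu\le\Lambda(A_{S\cup\{i\}})$ be the number of dyadic intervals that contain a singular value. Since $\theta|\dot a_i|\le1$, the values of $\theta$ for which $1/\theta$ lies in one of these intervals contribute at most $\nu\ln2$.

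The remaining values form at most $\nu+1$ intervals $(\theta_1,\theta_2)$, with $0\le\theta_1<\theta_2\le\infty$. On such an interval write $y=y'+y''$, where $y'$ contains the components with $\sigma\ge1/\theta_1$ and $y''$ those with $\sigma\le1/\theta_2$. Using (10) with $\lambda=0$ and with $\lambda=1$ gives

$$\theta|\dot a_i|\le\frac{\theta_1}{\theta}+\frac{\theta}{\theta_2}+\frac{\min(|y'|,|y''|)}{|y|}.$$

Each of the first two terms has integral at most $1$ with respect to $d\theta/\theta$. On the interval, both $\theta|y'|$ and $|y''|$ lie between a constant and that constant divided by $\sqrt2$. So the last term is zero, or is at most $\sqrt2\min(\gamma/\theta,\theta/\gamma)$ for some constant $\gamma>0$. Its integral is at most $2\sqrt2$.

The total is at most $\nu\ln2+(\nu+1)(2+2\sqrt2)\le6\nu+5$. □

**COROLLARY 8.** *For a random reflection of a fixed instance, the expected number of steps in Stage 1 is at most $N(15\bar\Lambda(A)+3)$.*

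PROOF. Apply Lemma 5 with $\chi=1$. Here $\beta_i=0$ and $\delta=\dot Ug_S$. Conditioning on $a_i^Tg=0$ leaves $g$ centered, with covariance at most $I$. Since $2\varphi(0)<1$, Lemma 6 and the Cauchy–Schwarz inequality give

$$F_i\le\|\dot U\|_F,\qquad G_i\le\|\dot U\|_F+|\dot a_i| .$$

Also $E_S\Lambda(A_{S\cup\{i\}})\le2\bar\Lambda(A)$. By Lemma 7, the expected number of contacts is at most $N(30\bar\Lambda(A)+5)$. Each step accounts for two contacts. □

**LEMMA 9.** *For a random reflection of a fixed instance, the expected number of steps in Stage 2 is at most $10N$.*

PROOF. For an integer $\theta$, let $I_\theta$ be the number of contacts in the corresponding family that satisfy

$$t\le\theta^{1/2},\qquad q^Tz/\theta\ge-\theta^{-1/2},$$

and let $\chi$ be the indicator of these conditions. Every step of Stage 2 starts from a state with $q^Tz^1\ge0$, at a value of $t$ that does not depend on $\theta$. It therefore supplies such a contact for all large $\theta$. The number of steps is thus at most $\liminf I_\theta$. By Fatou's lemma and Lemma 5, it suffices to show, for each $S$ and $i$, that

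$$\limsup_{\theta\to\infty}\int_0^\infty(F_i+G_i)\,dt\le10 .$$

Let $h=R^Tq_S$, padded with zeros. Then $|\delta|=2|h|$ and $q^Tz/\theta=h^Tg-t|h|^2$. The vector $a_i$ is constant, and $\beta_i$ is a constant multiple of $t$. The term $\dot\beta_i$ in $G_i$ therefore contributes at most $2\int\varphi(\beta_i)|\dot\beta_i|\,dt\le1$. By Lemma 6, the other terms are at most

$$2|h|\,E[\chi|g_i|]\qquad\text{and}\qquad4|h|\,\varphi(\beta_i)\,E[\chi\mid a_i^Tg=\beta_i]. \tag{11}$$

As $\theta\to\infty$, the vector $h$ differs by $O(1/\theta)$ from the projection of $q_S$ on the kernel of $M_S$. If that projection is zero, the integrals of (11) are $O(\theta^{-1/2})$.

Otherwise $\varepsilon=\theta^{-1/2}/|h|$ tends to zero. Put $\xi=h^Tg/|h|$. Then $\chi=1$ implies $t|h|\le\xi+\varepsilon$. The first term in (11) has integral at most $2E[|g_i|(|\xi|+\varepsilon)]\le2+2\varepsilon$.

Given $a_i^Tg=\beta$, the variable $\xi$ is normal with variance at most $1$ and with mean at most $|\beta|$ in absolute value. For $y>0$, distinguishing whether or not $|\beta|\ge y/2$ gives

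$$\varphi(\beta)\Pr(\xi\ge y\mid a_i^Tg=\beta)\le\varphi(y/2)+\varphi(0)\Pr(|Z|\ge y/2),$$

where $Z$ is standard normal. The right side has integral $1+2/\pi$ over $y>0$. Hence the second term in (11) has integral at most $4(1+2/\pi+\varepsilon)$. Finally, $1+2+4(1+2/\pi)<10$. □

**THEOREM 10.** *The staircase algorithm solves every instance with probability one. For every sign-invariant distribution, its number of steps satisfies*

$$E\,T\le15(m+n)\bigl(1+E\,\bar\Lambda(A)\bigr).$$

PROOF. The bound follows from Corollary 8 and Lemma 9. Every instance has probability at least $2^{-N}$ among its own reflections, so its expected number of steps is finite. Lemma 4 shows that the output is correct. □

## 6. Upper Bounds in Terms of the Smaller Dimension

We now assume regularity. By passing to the dual if necessary, we may assume $n=d\le m$. Let $A'$ consist of the first $\min(m,16d)$ rows of $A$. When there are many constraints, the first few are very likely to be inconsistent already. We use this fact in the manner of Adler, Karp and Shamir [2].

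The *truncated algorithm* applies the staircase algorithm to the constraints belonging to $A'$. It stops if $A'=A$ or if it obtains a certificate with $b^Ty<0$. Otherwise, for $k=16d+1,\dots,m$ in turn, it solves the problem with the first $k$ constraints, stopping if that problem is infeasible. For these problems it uses the two-phase simplex method, with one artificial variable and Bland's rule [8], which never repeats a basis within a phase.

**THEOREM 11.** *Under the weak model, the truncated algorithm solves the problem with*

$$E\,T\le255\,d\,\bigl(1+E\,\bar\Lambda(A')\bigr)+300 .$$

PROOF. Theorem 10, with $N\le17d$, gives the first term.

Round $k$ takes at most $4\binom{k+d+1}{d+1}$ steps. It is reached only if the first $k-1$ inequalities of $Ax\le\lambda b$ have a nonzero solution $(x,\lambda)$. This holds for the first round too, since a certificate with $b^Ty\ge0$ has $x\ne0$ and $A'x\le0$.

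By regularity, the cone of such solutions is pointed. If it is nonzero, it has an extreme ray on which exactly $d$ of the inequalities are tight. There are $2\binom{k-1}{d}$ candidate rays, and each determines the signs of the other $k-1-d$ rows. Round $k$ is therefore reached with probability at most $2\binom{k-1}{d}2^{-(k-1-d)}$.

Using $\binom aj\le(5/4)^a4^j$, we bound the expected number of additional steps by

$$80\cdot40^d\sum_{k>16d}(25/32)^k<300,$$

since $40\,(25/32)^{16}<1$. □

It remains to estimate $\Lambda$. In the next two lemmas, $X$ has at most $s$ rows and at most $s$ columns, where $s\ge2$.

**LEMMA 12.** *Suppose the entries of $X$ are integers of absolute value at most $2^L$. Then $\Lambda(X)=O(\sqrt{s(L+\log s)\log s})$. If $L=o(s)$, then $\Lambda(X)=o(s)$ uniformly in $X$.*

PROOF. Let $H=\sum|\log_2\sigma_j|$, the sum being over the nonzero singular values. The product of their squares is the sum of the squares of the minors of order $\operatorname{rank}X$, so it is at least $1$. Each of them is at most $s2^L$. Hence $H\le2s(L+\log_2s)$.

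At most $s$ of the numbers $k_\ell$ are nonzero. By the Cauchy–Schwarz inequality,

$$\Lambda(X)^2\le\sum_\ell k_\ell(1+|\ell|)\sum_{\ell:\,k_\ell>0}\frac1{1+|\ell|}\le2(2s+H)(1+\ln s).$$

This proves the first claim. Separating the singular values in $[2^{-h},2^h)$ from the others gives, for every positive integer $h$,

$$\Lambda(X)\le\sqrt{2hs}+H/h . \tag{12}$$

For the second claim, take $h=\lceil\varepsilon s\rceil$ with $\varepsilon$ arbitrarily small. □

**LEMMA 13.** *Let the entries of $X$ be independent copies of a fixed symmetric variable $\xi$ with $\Pr(\xi=0)=0$. Then $E\Lambda(X)$ is*

(i) *$O(\sqrt s)$ if $E\xi^2<\infty$;*

(ii) *$O(\sqrt{s\log s})$ if $E|\xi|^\alpha<\infty$ for some $\alpha>0$;*

(iii) *$o(s)$ if $E\log(1+|\xi|)<\infty$.*

PROOF. Constants in this proof depend on the law of $\xi$. We first show that, if $x$ is a vector of independent copies of $\xi$ and $G\ne0$ is a symmetric matrix with $0\preceq G\preceq I$, then

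$$\Pr\bigl(x^TGx<c\operatorname{tr}G\bigr)\le C/\operatorname{tr}G . \tag{13}$$

Choose $0<\eta<\eta'$ with $\Pr(\eta\le|\xi|\le\eta')\ge1/2$, and let $\mathcal I=\{i:\eta\le|x_i|\le\eta'\}$. By Chebyshev's inequality, $\sum_{i\in\mathcal I}G_{ii}\ge\frac14\operatorname{tr}G$, except with probability at most $4/\operatorname{tr}G$.

Condition on all $|x_i|$ and on the part $y$ of $x$ outside $\mathcal I$. The remaining signs are independent and uniform. The conditional mean of $x^TGx$ is $\mu=y^TGy+\sum_{i\in\mathcal I}G_{ii}x_i^2$. Since $G^2\preceq G$, the conditional variance is

$$4\sum_{i\in\mathcal I}x_i^2(Gy)_i^2+2\sum_{i,j\in\mathcal I,\ i\ne j}G_{ij}^2x_i^2x_j^2\le4\eta'^2\mu .$$

Outside the exceptional event, $\mu\ge\frac14\eta^2\operatorname{tr}G$. A second use of Chebyshev's inequality proves (13).

We next count small singular values, using a regularized form of the negative second moment identity of Tao and Vu [22]. By transposition, assume that $X$ has at least as many rows as columns. Let $x_j$ be column $j$, and let $X_j$ be $X$ with that column deleted. For $\lambda>0$ put

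$$f=\lambda^2\operatorname{tr}(\lambda^2I+X^TX)^{-1},\qquad G_j=\lambda^2(\lambda^2I+X_jX_j^T)^{-1}.$$

Schur's formula gives $f=\sum_j\lambda^2/(\lambda^2+x_j^TG_jx_j)$. Also $\operatorname{tr}G_j\ge\lambda^2\operatorname{tr}(\lambda^2I+XX^T)^{-1}\ge f$. Since $x_j$ is independent of $G_j$, (13) yields

$$Ef^2\le\sum_jE\,\frac{\lambda^2\operatorname{tr}G_j}{\lambda^2+x_j^TG_jx_j}\le s(\lambda^2/c+C).$$

At most $2f$ singular values are at most $\lambda$, so their expected number is $O((1+\lambda)\sqrt s)$. In particular, the singular values below $1$ contribute $O(\sqrt s)$ to $E\Lambda(X)$.

In case (i), $E\|X\|_F^2=O(s^2)$. Hence $Ek_\ell=O(\min(2^\ell\sqrt s,\ s^24^{-\ell}))$ for $\ell\ge0$. The square roots of these bounds sum to $O(\sqrt s)$.

In case (ii), the singular values that are at least $1$ occupy at most $1+\log_2^+\|X\|$ dyadic intervals. This number has expectation $O(\log s)$, because $\|X\|\le s\max|X_{ij}|$. Now apply the Cauchy–Schwarz and Jensen inequalities.

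In case (iii), Hadamard's inequality gives

$$\sum_j\log_2^+\sigma_j\le\tfrac12\log_2\det(I+X^TX)\le\tfrac12\sum_j\log_2(1+|x_j|^2).$$

The maximum of $s$ copies of an integrable variable has expectation $o(s)$, so the right side has expectation $o(s^2)$. Apply the argument for (12) to the singular values that are at least $1$. □

**COROLLARY 14.** *Let $d\ge2$. Under the weak model, the truncated algorithm has $E\,T=O(d^2)$. If $A$ consists of integers of absolute value at most $2^L$, then*

$$E\,T=O\bigl(d^{3/2}\sqrt{(L+\log d)\log d}\,\bigr),$$

*and $E\,T=o(d^2)$ when $L=o(d)$. Under the strong model, $E\,T$ is $O(d^{3/2})$, $O(d^{3/2}\sqrt{\log d})$ and $o(d^2)$ in cases* (i), (ii) *and* (iii) *of Lemma 13, respectively.*

*Without regularity, the staircase algorithm satisfies the same bounds with $m+n$ in place of $d$.*

PROOF. Combine $\Lambda(X)\le\operatorname{rank}X$ and Lemmas 12 and 13 with Theorem 11, taking $s=16d$. For the last assertion use Theorem 10, taking $s=m+n$. □

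## 7. The Lower Bound

We now show that the exponent $3/2$ is exact for this algorithm. We use Latała's theorem [17]: a matrix with independent centered entries satisfies

$$E\|X\|\le C\Bigl[\max_i\Bigl(\sum_jEX_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_iEX_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}EX_{ij}^4\Bigr)^{1/4}\Bigr],$$

where $C$ is an absolute constant.

**LEMMA 15.** *Let $d\ge8$. Let $X$ be $m'\times n'$, with $d/2\le m'\le16d$ and $d/2\le n'\le d$. Suppose its entries are independent, identically distributed and symmetric, with variance $1$ and fourth moment $\kappa<\infty$. For $1/(16\sqrt d)\le\theta\le1/(8\sqrt d)$, put*

$$Z=\det(I+\theta^2XX^T),\qquad Y=\sum_{|\mathcal I|=|\mathcal J|}\ \sum_{i\in\mathcal J,\ j\notin\mathcal J}\theta^{2|\mathcal J|}\,|\det X_{\mathcal I,\mathcal J}|\,|\det X_{\mathcal I,\mathcal J-i+j}| ,$$

*where $\mathcal I$ and $\mathcal J$ are sets of rows and of columns. There are positive constants $c$ and $C$, depending only on $\kappa$, such that*

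$$E\bigl[(Y/Z)\,\mathbf 1_{\|X\|\le C\sqrt d}\bigr]\ge c\,d^2 .$$

PROOF. By the Cauchy–Binet formula, $Z=\sum\theta^{2|\mathcal J|}(\det X_{\mathcal I,\mathcal J})^2$. The inequality of the arithmetic and geometric means then gives $Y\le d^2Z$. Also

$$EZ=\sum_k\mu_k,\qquad \mu_k=\binom{m'}k\binom{n'}k\,k!\,\theta^{2k}.$$

Consider two determinants of order $k$ that are multiplied in $Y$. Given their $k-1$ common columns, they are, up to sign, independent copies of a linear form $\zeta$ in the entries of one column. Conditionally, $E\zeta^4\le3\kappa(E\zeta^2)^2$, so Hölder's inequality gives $(E|\zeta|)^2\ge E\zeta^2/(3\kappa)$. Hence

$$EY\ge\frac1{3\kappa}\sum_kk(n'-k)\mu_k .$$

Let $\langle\cdot\rangle$ denote the mean with weights proportional to $\mu_k$. We have $(k+1)\mu_{k+1}=\theta^2(m'-k)(n'-k)\mu_k$ and $\theta^2\max(m',n')\le1/4$. It follows that

$$\langle k\rangle=\theta^2\langle(m'-k)(n'-k)\rangle\ge\theta^2m'n'-\tfrac12\langle k\rangle,\qquad \langle k(k-1)\rangle\le\theta^2m'n'\langle k\rangle\le\tfrac14n'\langle k\rangle .$$

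Since $n'\ge4$, we obtain $\langle k(n'-k)\rangle\ge\frac12n'\langle k\rangle\ge\frac13\theta^2m'n'^2$. Thus $EY\ge c'd^2EZ$ for some $c'>0$.

We next bound $EZ^2$. As a function of any one column $x$, the determinant $Z$ has the form $\alpha+x^TGx$ with $0\preceq G\preceq\theta^2\alpha I$. Averaging over other columns preserves this form, and

$$\operatorname{Var}(x^TGx)\le2\kappa\|G\|_F^2\le2\kappa m'\theta^4\alpha^2 .$$

Reveal the columns one at a time. Each multiplies the second moment of the conditional expectation of $Z$ by at most $1+2\kappa m'\theta^4$. Therefore $EZ^2\le e^{\kappa/8}(EZ)^2$.

By the Cauchy–Schwarz inequality,

$$(EY)^2\le E[Y/Z]\,E[YZ]\le d^2\,E[Y/Z]\,EZ^2 ,$$

so $E[Y/Z]\ge c'^2e^{-\kappa/8}d^2$. Finally, $Y/Z\le d^2$. Latała's theorem and Markov's inequality make $\Pr(\|X\|>C\sqrt d)$ as small as we please for large $C$. □

**THEOREM 16.** *Under the strong model, suppose the common law has a finite fourth moment. There are positive constants $c_1',c_2'$, depending only on that law, such that for $d\ge8$ the truncated algorithm satisfies*

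$$c_1'd^{3/2}\le E\,T\le c_2'd^{3/2}.$$

PROOF. The upper bound is in Corollary 14. For the lower bound, consider Stage 1 on $A'$. Scaling the matrix only reparametrizes this stage, so we may assume that the variance is $1$.

By Lemma 2, the state of any contact is strictly feasible on one side of its parameter. By Lemma 1, it is the state of the algorithm there. Every contact thus belongs to a step, and the number of steps is exactly half the number of contacts. It suffices to bound the terms $F_i$ of Lemma 5 from below, with $\chi=1$.

With probability at least $1/4$, a random $S$ selects a submatrix $X$ of $A'$ with the dimensions required in Lemma 15. Fix such an $S$, and take $\theta$ in the range of that lemma. Let $B$ consist of rows $\mathcal I$ and columns $\mathcal J$. By (7),

$$\omega(B)=\theta^{2|\mathcal J|}(\det X_{\mathcal I,\mathcal J})^2/Z .$$

Differentiating the prescribed vector $w_B=\theta M_{BS}v_S$, with $v_{S\setminus B}$ fixed, gives

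$$\dot g_B=\dot v_B=-\theta^{-1}M_B^{-1}M_{BS}\,Rg_S .$$

By Cramer's rule, for $i\in\mathcal J$ and a column $j\notin\mathcal J$, the $(i,j)$ entry of $M_B^{-1}M_{BS}$ has absolute value $|\det X_{\mathcal I,\mathcal J-i+j}|/|\det X_{\mathcal I,\mathcal J}|$.

Suppose $\|X\|\le C\sqrt d$. Then the singular values of $R$ are bounded below by a positive constant. For fixed $X$, the standard deviation of $\dot g_i$ is therefore at least a constant times

$$\frac1{\theta\sqrt d}\sum_{j\notin\mathcal J}\frac{|\det X_{\mathcal I,\mathcal J-i+j}|}{|\det X_{\mathcal I,\mathcal J}|}.$$

For two centered jointly normal variables, the expected absolute value of the product is at least $2/\pi$ times the product of the standard deviations. Applying this to $g_i$ and $\dot g_i$, and summing over $B$ and $i\in\mathcal J$, we find

$$\sum_iF_i\ge\frac{c''}{\theta\sqrt d}\,\frac YZ\,\mathbf 1_{\|X\|\le C\sqrt d}$$

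for some $c''>0$. By Lemma 15, the expectation over $X$ is at least $cc''d^{3/2}/\theta$. The range of $\theta$ has measure $\ln2$ with respect to $d\theta/\theta$, which completes the proof. □

## 8. Conclusion

Under the weak model of Adler and Megiddo, the truncated algorithm takes $O(d(1+E\bar\Lambda(A')))$ steps on the average. This is at most quadratic. It is subquadratic for integer matrices with $o(d)$ bits per entry, and within a polylogarithmic factor of $d^{3/2}$ or less when the entries have polylogarithmically many bits. Under their strong model, with a finite fourth moment, the average is of order $d^{3/2}$, against $d^2$ for the lexicographic method. We have not tried to optimize the constants.

As in [4], these averages include the instances without an optimal solution, which predominate when $m$ and $n$ differ greatly. The lower bound concerns only the present algorithm. We do not know whether some simplex algorithm has a subquadratic average for every sign-invariant distribution, with no restriction on the magnitudes of the entries.
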